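# Instabilities of Accelerated Gradient Descent on a Fixed Dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how unstable Nesterov's accelerated gradient method can be on a single objective. Attia and Koren (2021) showed that $T$ steps can amplify a perturbation by $\exp(\Theta(T))$, using a function that is built along the trajectory and gains new pieces as $T$ grows. We fix the objective, let only the initial point vary, and determine the growth rates for logistic regression. On *every* non-separable dataset, however small the step size, the amplification is $\exp(\Omega(\sqrt T\log T))$. The largest rate of a dataset in $\mathbb R^d$ is $\exp(\widetilde\Theta(T^{1-2^{-d}}))$, and $2d$ examples attain it. Thus no fixed dataset is exponentially unstable, but every exponent below one is exceeded in some fixed dimension.

## 1 Introduction

A learning algorithm is stable if small changes to its input cause small changes to its output. Stability implies generalization (Bousquet and Elisseeff, 2002), and it is a standard way to analyze gradient methods. On smooth convex objectives, a step of gradient descent (GD) never increases the distance between two runs (Hardt et al., 2016).

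Nesterov's accelerated gradient method (NAG; Nesterov, 1983) behaves differently. Chen et al. (2018) proved polynomial stability bounds for it on quadratics, conjectured the same for all smooth convex losses, and illustrated their bounds on logistic regression. Attia and Koren (2021) refuted the conjecture with a convex function on which two runs separate exponentially fast.

That function is made to measure. It has one curved piece for each constant-factor increase in distance, placed exactly where the iterates will arrive, and each piece is used once. A longer period of growth therefore needs a new function. This leaves open whether the instability belongs to the method or only to specially prepared objectives.

We ask: *how unstable is NAG on an ordinary objective that is fixed before the number of steps is chosen?* We answer this for logistic regression.

### 1.1 Our Results

We fix a dataset and a step size. We then measure the largest factor by which NAG amplifies a perturbation of its initial point within $T$ steps, over all initial points.

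- **Every non-separable dataset is unstable.** The factor is at least $\exp(\Omega(\sqrt T\log T))$, with no genericity assumption (Theorem 1). One feature and two examples with opposite labels are enough.
- **Dimension raises the exponent.** An explicit dataset of $2d$ examples in $\mathbb R^d$ has factor $\exp(\Omega(T^{1-2^{-d}}\log T))$ (Theorem 2).
- **These exponents are optimal.** Every dataset in $\mathbb R^d$ has factor at most $\exp(O(T^{1-2^{-d}}\log^5T))$ (Theorem 7).

The lower bounds hold for finite perturbations, which grow until the two runs are a constant distance apart. Flipping one label has the same effect (Theorem 10).

| Method | Objective | Amplification | Reference |
|---|---|---|---|
| GD | smooth, convex | $1$ | Hardt et al. (2016) |
| NAG | convex quadratic | $O(T)$ | Attia and Koren (2021) |
| NAG | smooth, convex, chosen given $T$ | $\exp(\Theta(T))$ | Attia and Koren (2021) |
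| NAG | most stable non-separable dataset in $\mathbb R^d$ | $\exp(\widetilde\Theta(T^{1/2}))$ | **this paper** |
| NAG | least stable dataset in $\mathbb R^d$ | $\exp(\widetilde\Theta(T^{1-2^{-d}}))$ | **this paper** |

*Table 1: Amplification of an initial perturbation. The tilde hides powers of $\log T$.*

### 1.2 Overview of Main Ideas and Techniques

**One kink can be used many times.** From far away, a non-separable logistic risk on the line looks like the letter V, and NAG oscillates across it at some speed $v$. Usually it jumps over the curved part. If an iterate lands there, a difference in position becomes a difference in velocity. The next swing lasts about $v$ steps, so it multiplies the difference by about $v$. The gradient received at a landing also gives enough freedom to arrange the next landing.

**Why the exponent is $1/2$ on the line.** Each swing costs a constant amount of speed. A run of $k$ swings therefore takes at least order $k^2$ steps, and only about $\sqrt T$ swings fit into $T$ steps.

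**How another dimension helps.** A slow coordinate can supply energy to a fast one. Each time the first coordinate changes sign, it tilts the V of the second. If the tilt comes at the right phase, the second coordinate gains energy. It then has to survive only the $\sqrt T$ steps until the next tilt, which it can do with swings of length $T^{1/4}$. It can in turn drive a third coordinate with swings of length $T^{1/8}$, and so on. We first construct idealized orbits with the right timing, and then obtain true orbits from Brouwer's theorem.

**Why no dataset does better.** We prove that on any smooth convex Lipschitz function, NAG winds around a given point at most $\widetilde O(\sqrt T)$ times in $T$ steps. This cuts a run into $\widetilde O(\sqrt T)$ pieces. Each piece either moves very little or meets only examples from a proper subspace. Induction on the dimension gives the exponent $1-2^{-d}$.

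### 1.3 Discussion and Additional Related Work

The closest work is Attia and Koren (2021). The notion of initialization stability is theirs, as is the mechanism of amplifying a difference by isolated steps of high curvature. Yuan and Ma (2020) gave a related construction for the strongly convex version of NAG, and Vansover-Hager et al. (2026) proved exponential sensitivity for mirror descent. These lower bounds also use objectives designed for the purpose.

On the positive side, Attia and Koren (2022) stabilize accelerated methods by regularization, and Lei et al. (2026) bound the on-average stability of stochastic momentum methods. Meng et al. (2024) found cycles and chaos for GD on non-separable logistic regression. Those require step sizes above the classical threshold, whereas all runs here have the usual convergence guarantee.

Several ideas come from dynamics. Prescribing an itinerary and correcting it to a true orbit follows the anti-integrable approach of Aubry and Abramovici (1990). Our one-dimensional motion resembles the bouncing ball of Holmes (1982), and the energy transfer is a form of Fermi acceleration. The upper bound is similar in spirit to collision counting in billiards (Burago et al., 1998). We use no results from these papers.

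Our bounds are asymptotic in $T$, with constants that depend on the dataset and the step size, and they concern the largest separation up to time $T$. The unstable initial points are specially chosen and have norm $O(T^2)$, comparable to the distance to the minimizer in Attia and Koren's construction. We prove no lower bound for a random initial point or for the origin. It also remains open to close the logarithmic gap and to find the exponent of a generic dataset in $\mathbb R^d$.

## 2 Preliminaries

Asymptotic notation refers to $T\to\infty$. The constants $c,C>0$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, do not depend on $T$, on time indices, or on the size of the perturbation.

### 2.1 Nesterov Accelerated Gradient Method

Starting from $y_0=x_0$, NAG iterates

$$x_{t+1}=y_t-g_t,\qquad y_{t+1}=x_{t+1}+\gamma_{t+1}(x_{t+1}-x_t),\qquad \gamma_t=\tfrac{t-1}{t+2},\tag{1}$$

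with $g_t=\eta\nabla f(y_t)$. We call $g_t$ the *force*, and we also consider (1) with freely chosen forces. Write $u_t=x_t-x_{t-1}$, with $u_0=0$ and $\gamma_0=0$.

For scalar sequences we use the usual auxiliary point $z_t$ (see Su et al., 2016) and a rescaled position:

$$z_t=x_t+\tfrac{t-1}2u_t,\qquad \tau_t=(t+1)(t+2),\qquad Y_t=\tau_ty_t.$$

Substituting into (1) gives

$$z_{t+1}=z_t-\tfrac{t+2}2g_t,\qquad Y_{t+1}=Y_t+2(t+2)z_{t+1}-\tau_tg_t.\tag{2}$$

Two consequences are, for $s\ge t$,

$$Y_s=Y_t+(\tau_s-\tau_t)z_t-\sum_{r=t}^{s-1}\tfrac{r+2}2(\tau_s-\tau_{r-1})g_r,\tag{3}$$

$$z_{t+1}^2-z_t^2+\tfrac12g_t(Y_{t+1}-Y_t)=-\tfrac14(t+2)(3t+4)g_t^2.\tag{4}$$

### 2.2 Logistic Regression and Algorithmic Stability

We absorb labels into features, so an example is a vector $a\in\mathbb R^d$ with $\|a\|\le1$, and flipping its label gives $-a$. The empirical risk of $S=(a_1,\dots,a_n)$ is

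$$R_S(x)=\frac1n\sum_{i=1}^n\ell(\langle a_i,x\rangle),\qquad \ell(s)=\log(1+e^{-s}).$$

It is convex, $1$-Lipschitz and $\frac14$-smooth. Throughout, we fix a step size $0<\eta\le4$. The dataset is *non-separable* if no $x$ satisfies $\langle a_i,x\rangle>0$ for all nonzero $a_i$.

For two runs $x_t,\tilde x_t$ of NAG on $R_S$, define

$$\delta_T(S,\epsilon)=\sup_{\|x_0-\tilde x_0\|\le\epsilon}\ \max_{t\le T}\|x_t-\tilde x_t\|.$$

This is the initialization stability of Attia and Koren, maximized over the initial point and over the first $T$ steps. The *uniform stability* of an algorithm is the largest change in the loss of a test example caused by replacing one training example.

## 3 Initialization Stability: Lower Bounds

**Theorem 1.** *For every non-separable dataset $S$ there is $c>0$ such that, for all large $T$ and all $\epsilon>0$,*

$$\delta_T(S,\epsilon)\ge c\min\{1,\ \epsilon\exp(c\sqrt T\log T)\}.$$

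**Theorem 2.** *Let $b>0$ be a sufficiently small absolute constant. Let $S_d=(\pm a_1,\dots,\pm a_d)$, where $a_j=b^{3j}(e_j+b^4e_{j+1})\in\mathbb R^d$ and $e_{d+1}=0$. There is $c>0$ such that, for all large $T$ and all $\epsilon>0$,*

$$\delta_T(S_d,\epsilon)\ge c\min\{1,\ \epsilon\exp(cT^{1-2^{-d}}\log T)\}.$$

**Construction.** Both theorems reduce to one system. A *profile* is a nondecreasing Lipschitz function $F:\mathbb R\to[-1,1]$ with two properties: it has a continuous positive derivative wherever $|F|<1$, and both $|F(y)-\operatorname{sign}y|$ and $F'(y)$ decay exponentially in $|y|$.

A *chain* consists of $d$ scalar copies of (1), called *levels*, with forces

$$g^j_t=\sigma^j_t+p^j_t,\qquad \sigma^j_t=F_j(y^j_t+\mu y^{j+1}_t),\qquad p^1_t=p,\qquad p^j_t=b\sigma^{j-1}_t\quad(j\ge2).\tag{5}$$

Here the $F_j$ are profiles, $\mu=b^7$ and $y^{d+1}=0$. We consider two cases:

1. $d=1$ and $|p|<1$;
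2. $d\ge2$ and $p=0$.

A *$\theta$-perturbation* either adds $\theta$ to $x^d_0$, or adds $\theta$ to every force $g_t^d$.

**Proposition 3.** *For all large $T$, the chain has an initial point of norm $O(T^{3/2})$ at which every $\theta$-perturbation satisfies*

$$\max_{t\le T}\|x_t-\tilde x_t\|\ge c\min\{1,\ |\theta|\exp(cT^{1-2^{-d}}\log T)\}.$$

The derivative of the Huber loss is a profile, so case 1 also covers NAG on the Huber function.

We first replace each profile by the sign function. Given a sequence $p_t$, a *skeleton* is a scalar solution of (1) with forces $\bar\sigma_t+p_t$ such that, at each time, one of the following holds:

- $\bar y_t=0$ and $|\bar\sigma_t|\le0.9$. We call such a time a *landing*.
- $\bar y_t\ne0$ and $\bar\sigma_t=\operatorname{sign}\bar y_t$.

A *flight* is the interval between two consecutive landings, or from time $0$ to the first landing.

Let $A=b^{-2}$ in case 2. In case 1, let $A$ be a large constant depending on $p$. Define

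$$\begin{gathered}Z_1(t)=AT^{3/2},\qquad Z_j(t)=A\sqrt{\max\{t,AT_{j-1}\}\,Z_{j-1}(t)},\\ T_j=\big\lceil\sqrt{8Z_j(0)}\big\rceil,\qquad V_j(t)=\frac{Z_j(t)}{\max\{t,T_j\}}.\end{gathered}\tag{6}$$

Level $j$ will first land at time $T_j$, and will have $|z_t|\asymp Z_j(t)$ at its landings. The following facts hold for large $T$, by induction on $j$.

- $Z_j$ is nondecreasing and $Z_j(t)/t$ is nonincreasing. For $j\ge2$, $Z_j$ is constant on $[0,AT_{j-1}]$ and $T_j\asymp T_{j-1}^{3/4}$.
- $V_j$ is nonincreasing, $V_j(0)\sim T_j/8$, $V_j(2t)\ge V_j(t)/2$, and $V_j(T)\asymp T^{2^{-j}}$.
- For $j\ge2$ we have $V_j=o(V_{j-1})$ uniformly on $[0,2T]$, and

$$A^2V_{j-1}(t)\le V_j(t)^2\le A^3V_{j-1}(t)\qquad(t\ge T_{j-1}).\tag{7}$$

**Analysis.** The first lemma provides skeletons whose flights have the intended lengths.

**Lemma 4.** *There are skeletons $\bar y^1,\dots,\bar y^d$, driven by $p^1_t=p$ and $p^j_t=b\bar\sigma^{j-1}_t$, with initial points $O(T^{3/2})$. Level $j$ is defined up to time $(1+1/j)T$, first lands at $T_j$, and satisfies:*

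1. *A flight containing time $t$ has length $\asymp V_j(t)$, and consecutive landings $t<t'$ satisfy $t'<2t$. If $t$ is not a landing, then $|\bar y^j_t|\ge c_0V_j(t)$.*
2. *For $j\ge2$, $|\bar y^j_t|\lesssim A^3(V_{j-1}(t)+|\bar y^{j-1}_t|)$.*
3. *For $j\ge2$, each landing $t$ of level $j-1$ is at distance $\gtrsim V_j(t)$ from all landings of level $j$.*

*In case 2, $c_0>0$ and the implicit constants in these three items are absolute.*

From now on, "landing" refers to these skeletons. The next lemma gives a true trajectory with the same timing.

**Lemma 5.** *The chain has a trajectory with $\|x_0\|=O(T^{3/2})$ such that, for all $j$ and all $t\le T$, we have $|\sigma^j_t|\le0.95$ if $t$ is a landing of level $j$, and $|y^j_t+\mu y^{j+1}_t|\gtrsim V_j(t)$ otherwise.*

Along this trajectory, each flight of the last level multiplies a perturbation by a power of $T$.

**Lemma 6.** *There is a constant $r>0$ with the following property. If a $\theta$-perturbation of this trajectory satisfies $\max_{t\le T}\|y_t-\tilde y_t\|\le r$, then*

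$$\max_{t\le T}\|y_t-\tilde y_t\|\ge|\theta|\exp(cT^{1-2^{-d}}\log T).$$

The three lemmas are proved in Appendix A. Proposition 3 follows from Lemmas 5 and 6, because $\max_{t\le T}\|y_t-\tilde y_t\|\le3\max_{t\le T}\|x_t-\tilde x_t\|$.

**Proof of Theorem 2.** The derivative of $\ell(s)+\ell(-s)$ is $\tanh(s/2)$. With $a_0=0$, this gives

$$\eta\,\partial_jR_{S_d}(x)=\frac{\eta b^{3j}}{2d}\Big(\tanh\frac{\langle a_j,x\rangle}2+b\tanh\frac{\langle a_{j-1},x\rangle}2\Big).$$

Write $x=\sum_j\frac{\eta b^{3j}}{2d}x^je_j$. Then $\langle a_j,x\rangle=\frac{\eta b^{6j}}{2d}(x^j+b^7x^{j+1})$. In these coordinates NAG is the chain (5), with $p=0$ and $F_j(s)=\tanh(\eta b^{6j}s/4d)$. Apply Proposition 3. ∎

**Proof of Theorem 1.** We find a region where $R_S$ is a one-dimensional V plus a linear function. Ignore zero examples, and consider the polytope $P=\sum_i[0,-a_i/n]$, a Minkowski sum of segments. Its face in direction $v$ is

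$$P_v=g_v+\sum_{i:\langle a_i,v\rangle=0}[0,-a_i/n],\qquad g_v=-\frac1n\sum_{i:\langle a_i,v\rangle<0}a_i.$$

We have $0\in P$. If $P_v=\{0\}$, then $\langle a_i,v\rangle>0$ for all $i$, which is excluded. So the origin lies in the relative interior of a face of positive dimension, possibly $P$ itself.

Call a face *good* if the projection of the origin onto its affine hull lies in its relative interior. The face just found is good. Suppose $Q$ is good, has dimension at least two, and has projection point $o$. Take the largest ball about $o$ that lies in $Q$, within the affine hull of $Q$. It touches the boundary at a point that lies on only one facet, since a sphere has only one tangent hyperplane at each point. This point is the projection of $o$, and hence of the origin, onto the affine hull of that facet. So the facet is good. Repeating the argument gives a good edge $P_v$.

The examples orthogonal to $v$ are parallel to one unit vector $e$. Put

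$$h(x)=\langle g_v,x\rangle+\frac1n\sum_{i:\langle a_i,v\rangle=0}\ell(\langle a_i,x\rangle).$$

The gradient of $h$ depends only on $\langle e,x\rangle$ and ranges over the relative interior of $P_v$. Since the edge is good, $\phi(s)=\langle\nabla h(se),e\rangle$ increases from a negative limit to a positive one. Hence $\eta\phi(Ls)=L(F(s)+p)$ for some $L>0$, some $|p|<1$ and some profile $F$. The $e$-coordinate of NAG on $h$, divided by $L$, is therefore a chain with one level.

Proposition 3 gives two runs on $h$ that start $\epsilon_0=L\exp(-c\sqrt T\log T)$ apart and become $\Omega(1)$ apart by time $T$. Both stay in a ball of radius $O(T^2)$ about the origin. On this ball, for a large enough constant $C$,

$$\|\nabla R_S(x+CT^2v)-\nabla h(x)\|\le e^{-T^2}.$$

Since $\nabla R_S$ is Lipschitz, errors in the forces are amplified by at most $e^{O(T)}$. Translating both initial points by $CT^2v$ thus gives two runs on $R_S$ that also become $\Omega(1)$ apart.

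This proves the theorem for $\epsilon\ge\epsilon_0$. For smaller $\epsilon$, cut the segment between the two initial points into $\lceil\epsilon_0/\epsilon\rceil$ equal parts and use the triangle inequality. ∎

## 4 Initialization Stability: Upper Bound

**Theorem 7.** *For every dataset $S$ in $\mathbb R^d$ there is $C$ such that, for all large $T$ and all $\epsilon>0$,*

$$\delta_T(S,\epsilon)\le\epsilon\exp(CT^{1-2^{-d}}\log^5T).$$

This matches Theorem 2 up to logarithms in the exponent. It also shows that the exponent $1/2$ in Theorem 1 is optimal in every dimension, because the dataset $(\pm e_1,\dots,\pm e_d)$ splits into $d$ independent one-dimensional problems.

**Analysis.** Fix a run. Let $\rho=20\log T$ and $m_{i,t}=\min\{|\langle a_i,y_t\rangle|,\rho\}$. For an interval of integers $W\subseteq[0,T]$, define the variation of these clipped margins:

$$N(W)=\sum_{t:\ t,t+1\in W}\ \sum_i|m_{i,t+1}-m_{i,t}|.$$

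The first lemma reduces the theorem to a bound on $N$.

**Lemma 8.** *For $t\le T$, $\ \|\partial x_t/\partial x_0\|\le CT\exp(N([0,T])/2)$.*

For a dataset with one example, $\langle a_1,y_t\rangle$ is monotone, so this bound is polynomial. Thus Theorem 1 fails without its hypothesis.

The second lemma is the winding bound. It does not use the logistic structure.

**Lemma 9.** *Let $h$ be convex, $1$-smooth and $4$-Lipschitz on a Euclidean space. Suppose a solution of (1) satisfies $\|g_t-\nabla h(y_t)\|\le T^{-10}$ and $\|u_t\|\le4T$ for all $t$ in an interval $W\subseteq[0,T]$. Then*

$$\sum_{t\in W}\omega_t\le C\sqrt{|W|}\,\log^2T,\qquad\text{where}\quad\omega_t=\min\Big\{1,\frac{\|u_t\|}{1+\|x_t\|}\Big\}.$$

Both lemmas are proved in Appendix B.

**Proof of Theorem 7.** Call example $i$ *idle* on $W$ if $\langle a_i,y_t\rangle\ge\rho$ throughout $W$, or $\langle a_i,y_t\rangle\le-\rho$ throughout $W$. Let $U$ be the span of the other examples, and call $\dim U$ the *rank* of $W$. We prove by induction on $k$ that every nonempty $W$ of rank at most $k$ satisfies

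$$N(W)+\rho\le C_k|W|^{1-2^{-k}}(\log T)^{5-4\cdot2^{-k}}.\tag{8}$$

For $k=d$, this and Lemma 8 give the theorem. For $k=0$ we have $N(W)=0$.

Let $k\ge1$, and project the run onto $U$. This preserves the margins of the non-idle examples, which are the only ones contributing to $N(W)$. For the rest of the proof, $x_t,y_t,u_t$ denote the projected sequences.

On $W$, the gradient of each idle loss is within $e^{-\rho}=T^{-20}$ of a constant. Lemma 9 therefore applies, with $h$ obtained from $\eta R_S$ by replacing the idle losses by their linear asymptotes and restricting to $U$.

Fix a small constant $\delta\le1/2$. Cut $W$ greedily into maximal pieces $[s,s']$ with $\sum_{s<t\le s'}\omega_t\le\delta$. By Lemma 9, the number of pieces is $J\lesssim\sqrt{|W|}\log^2T$. On one piece,

$$\sum_{s<t\le s'}\|u_t\|\le\delta\max_{s<t\le s'}(1+\|x_t\|)\le2\delta(1+\|x_s\|).$$

Hence, on $(s,s']$, the sequence $y_t$ has path length at most $6\delta(1+\|x_s\|)$ and stays within $4\delta(1+\|x_s\|)$ of $x_s$. There are two cases.

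- If $\|x_s\|\le\rho/\delta$, then $N((s,s'])=O(\rho)$.
- Otherwise, every example that is not idle on $(s,s']$ lies in $U$ and satisfies $|\langle a_i,x_s\rangle|\le\rho+4\delta(1+\|x_s\|)\le9\delta\|x_s\|$. There are finitely many sets of examples, so there is $c>0$ such that each of them satisfies $\max_i|\langle a_i,x\rangle|\ge c\|x\|$ on its span. If $9\delta<c$, these examples cannot span $U$. Thus $(s,s']$ has rank at most $k-1$.

The steps into and out of time $s$ contribute $O(\rho)$. Put $\alpha=2^{1-k}$. By concavity, the lengths of the pieces, raised to the power $1-\alpha$, sum to at most $J^\alpha|W|^{1-\alpha}$. The induction hypothesis gives

$$N(W)+\rho\lesssim J^\alpha|W|^{1-\alpha}(\log T)^{5-4\alpha}\lesssim|W|^{1-\alpha/2}(\log T)^{5-2\alpha},$$

which is (8). ∎

## 5 Uniform Stability

The same trajectories are sensitive to one label, although the empirical risk does not depend on the sample size.

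**Theorem 10.** *Fix $d$, and let $n$ be a large multiple of $2d$. Let $S$ consist of $n/2d$ copies of $S_d$, and obtain $S'$ by flipping the label of one copy of $a_d$. There are a common initial point of norm $O(\log^3n)$ and a time*

$$t=O\Big(\big(\log n/\log\log n\big)^{1+1/(2^d-1)}\Big)$$

*at which the iterates of NAG on $R_S$ and $R_{S'}$ differ by $\Omega(1)$ in the loss of some example.*

**Proof.** Since $\ell(-s)-\ell(s)=s$, we have $R_{S'}(x)=R_{S_d}(x)+\langle a_d,x\rangle/n$. In the coordinates from the proof of Theorem 2, this adds $\theta=2d/n$ to every force of level $d$. A horizon $T$ of the stated order makes $\theta\exp(cT^{1-2^{-d}}\log T)\ge1$. Proposition 3 then gives $\|x_t-\tilde x_t\|=\Omega(1)$ for some $t\le T$.

Let $a$ be the unit vector along $x_t-\tilde x_t$. By the same identity, the loss of $a$ or of $-a$ changes by at least $\|x_t-\tilde x_t\|/2$. ∎

## A Proofs for Section 3

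### A.1 A Single Flight

We describe a flight on the positive side. The negative side follows by changing all signs. In this subsection $b=0$ is allowed, and the constants are absolute when $\kappa\in[1/2,3/2]$.

**Lemma 11.** *Fix $\kappa\in(0,2)$. Suppose $y_t=0$, and $z=z_t$ satisfies $z/t\to\infty$ and $z\le\kappa t^2/7$. Suppose the forces $g_s$ for $s>t$ are prescribed, with $|g_s-\kappa|\le b\kappa$. Then every interval of length $3\kappa/4$ in $[-2,2]$ contains a value of $g_t$ for which $y_{t'}=0$ at some $t'\in(t,2t)$, and:*

- *(a) $\tau_{t'}-\tau_t=(1+O(b))\,8z/\kappa+O(t)$, and $z_{t'}=-(1+O(b))z+O(t)$.*
- *(b) For $t<s<t'$ we have $y_s\ge z/(10t)$ and $Y_s\le3z^2/\kappa$. If $2z/\kappa\le\tau_s-\tau_t\le6z/\kappa$, then $Y_s\ge z^2/\kappa$.*
- *(c) $z_{t'}^2-z^2=\frac12\sum_{s=t+2}^{t'-1}(g_s-g_{s-1})Y_s+O(t^2(t'-t))$.*
- *(d) If $b=0$ and $z=o(t^2)$, then $|z_{t'}|=z-\frac t2(2\kappa+g_t+o(1))$.*

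**Proof.** For $t<s\le2t$, write $w=\tau_s-\tau_t$. Since $(r+2)/2=(\tau_{r+1}-\tau_r)/4$, the sum in (3) is a Riemann sum of mesh $O(t)$. Uniformly in $g_t\in[-2,2]$, equations (2) and (3) give

$$Y_s=w\Big(z-(1+O(b))\frac{\kappa w}8+O(t)\Big),\qquad z_s=z-(1+O(b))\frac{\kappa w}4+O(t).\tag{9}$$

In particular $Y_{t+1}>0>Y_{2t}$.

Set $g_t$ to the left endpoint of the interval, and let $t'$ be the last time before $2t$ with $Y_{t'}\ge0$. Then (9) gives (a), and so $(t'/t)^2\le15/7+O(b)+o(1)$. By (2),

$$0\le Y_{t'}<Y_{t'}-Y_{t'+1}=(1+O(b)+o(1))\,2t'z.$$

By (3), raising $g_t$ lowers $Y_{t'}$ at the constant rate $(1+O(b)+o(1))\,4tz/\kappa$. An increase of at most $(1+O(b)+o(1))\,\kappa t'/(2t)$ therefore makes $Y_{t'}=0$. This is less than $3\kappa/4$, because $\sqrt{15/7}<3/2$. Estimates (9) and (a) still hold after the increase.

The bounds on $Y_s$ in (b) follow from (9). By (2) and (9), $Y$ increases by at least $tz/2$ per step while $w\le2z/\kappa$, and decreases by at least $tz/2$ per step once $w\ge6z/\kappa$. Thus $Y_s\ge tz/2$ for all $t<s<t'$, which gives the bound on $y_s$.

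Summing (4) by parts gives

$$z_{t'}^2-z^2=\frac12\sum_{s=t+1}^{t'-1}(g_s-g_{s-1})Y_s-\frac14\sum_{s=t}^{t'-1}(s+2)(3s+4)g_s^2.$$

Here $Y_{t+1}\sim2tz$ and $tz\asymp t^2(t'-t)$, which proves (c). Under the hypotheses of (d), we have $t'\sim t$ and $t'-t\sim4z/(\kappa t)$. The right side is then $(\kappa-g_t)tz-3\kappa tz+o(tz)$. Divide by $|z_{t'}|+z\sim2z$. ∎

### A.2 Proof of Lemma 4

**The first flight.** Under a constant force $\kappa$,

$$y_t=x_0-\kappa t(t+7)/8,\qquad z_t=x_0-\kappa t(t+3)/4.$$

The sequence $p^j_t$ is constant up to time $T_j$. Start level $j$ at $x_0=\pm\kappa T_j(T_j+7)/8$, where $\kappa$ is the magnitude of the force on the chosen side. It lands at $T_j$ with $|z|\sim\kappa Z_j(0)$, and before then $|y_t|\ge\kappa T_j(T_j-t)/8$.

**Level 1.** Start on the side where $\kappa=1-|p|$. Apply Lemma 11 repeatedly with constant forces $1\pm p$. The condition $|\bar\sigma_t|\le0.9$ allows an interval of forces of length $1.8$, which is enough. By (c), $z^2$ at landings changes by $O(T^3)$ in total. For large $A$, it follows that $|z|$ stays within one percent of $(1-|p|)Z_1$. Since $Z_1\le T_1^2/8$, the hypotheses of Lemma 11 persist.

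Now let $j\ge2$, and suppose level $j-1$ is built. Call its landings *switches*. Between switches, $p_t=p^j_t$ equals $b$ or $-b$. At a switch it changes sign, passing through one intermediate value. We will maintain

$$\chi_t:=z_t^2/Z_j(t)^2\in[1-5b,1+5b]\quad\text{at every landing }t.\tag{10}$$

As $Z_j(t)\le t^2/8$ for $t\ge T_j$, this keeps Lemma 11 applicable.

**Choosing the phase.** We claim that the next switch $s$ can be placed in the middle of a flight, on whichever side we choose.

Put $V=V_j(s)$. By (7), $V=O(\sqrt s)$, and the flight of level $j-1$ ending at $s$ is much longer than $V^{5/3}$. Make arbitrary admissible landings until the first landing $t$ after $s-V^{5/3}$. For the moment, freeze $p_t$ at its current value.

Let $\zeta_i$ be the value of $|z|$ at the $i$th landing from $t$, with $\zeta_0=|z_t|\asymp sV$. Let $\kappa_i=1\pm b$ be the magnitude of the force in the following flight. For $i=O(V^{2/3})$, part (a) shows that the landing times are $(1+o(1))s$ and that $\zeta_i\sim\zeta_0$. By (d),

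$$\zeta_{i+1}=\zeta_i-\tfrac s2\big(2+\sigma+O(b)+o(1)\big),$$

where $\sigma$ is the value of $\bar\sigma$ at the landing, multiplied by the sign of the following flight. Since $3\kappa_i/4<0.8$, we may choose $\sigma$ in either of the intervals $[0.1,0.9]$ and $[-0.9,-0.1]$.

Given $|\nu|\le0.05$, use the first interval when $\zeta_i$ exceeds the target $\zeta_0-(2+\nu)is/2$, and the second otherwise. Each flight moves the tracking error in the direction of zero, by at most $s$. So the error never exceeds $s$ in absolute value. By (a), applied with constant forces, the value of $\tau$ at the $k$th landing is $\Phi_k(\nu)+O(ks)$, where

$$\Phi_k(\nu)=\tau_t+\sum_{i<k}\frac8{\kappa_i}\Big(\zeta_0-(2+\nu)\frac{is}2\Big).$$

The $\kappa_i$ alternate and do not depend on $\nu$.

We have $\tau_s-\tau_t\asymp sV^{5/3}$. Hence there is $k\asymp V^{2/3}$, of either prescribed parity, with $\Phi_k(0)=\tau_s+O(sV)$. The affine function $\Phi_k$ has slope of magnitude $\asymp k^2s\asymp sV^{4/3}$. So some $\nu=O(V^{-1/3})$ gives $\Phi_k(\nu)=\tau_s-4\zeta_0$. Since $ks=o(\zeta_0)$, the $k$th landing $t^*$ satisfies

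$$\tau_s-\tau_{t^*}=(4+o(1))\zeta_k.$$

In particular $t^*<s$, so freezing $p_t$ changed nothing.

Apply Lemma 11 at $t^*$, with $\kappa=1$ and the actual forces. Both $s$ and $s+1$ lie in the middle range of (b), and the parity of $k$ selects the side. This proves the claim, and item 3 of the lemma.

**Controlling the energy.** By (c), the switch changes $z^2$ by

$$\tfrac12\big[(p_s-p_{s-1})Y_s+(p_{s+1}-p_s)Y_{s+1}\big].$$

The two increments of $p$ have the same sign and total magnitude $2b$. By (b), this jump has magnitude between $b\zeta_k^2$ and $3b\zeta_k^2$, and the side of the flight determines its sign. We make it positive if $\chi_t\le1$ at the landing $t$ where the phase control begins, and negative otherwise.

The remaining changes in $\chi$ are smaller. Over a flight of level $j-1$ that ends at $s$, the error terms in (c) sum to

$$O(s^2V_{j-1}(s))=O(Z_j(s)^2/A^2).$$

If $s\le AT_{j-1}$, then $Z_j$ is constant on this flight. Otherwise the flight has length $O(T_{j-1})=O(s/A)$, so $Z_j$ changes by a factor $1+O(1/A)$. These constants are absolute. Apart from the jump, $\chi$ therefore changes by $O(b^2)$ from one decision to the next.

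Initially $\chi=(1\pm b)^2+o(1)$. Each jump points toward $1$ and has magnitude between $b-O(b^2)$ and $3b+O(b^2)$. For small $b$, induction gives $|\chi-1|\le4b$ at each decision, and (10) at all landings.

**The remaining properties.** Item 1 follows from the bounds on $|z|$ at landings, parts (a) and (b), and the formulas for the first flight. These also give $|\bar y^j_t|\lesssim V_j(t)^2$. For $t\ge T_{j-1}/2$, item 2 now follows from (7) and $V_j(t)\le2V_j(2t)$. For earlier $t$, we have $|\bar y^j_t|\lesssim T_j^2=o(T_{j-1}^2)$, while $|\bar y^{j-1}_t|\gtrsim T_{j-1}^2$. Finally, all flights have length $o(T)$, so each level is defined for long enough to drive the next. ∎

### A.3 Proof of Lemma 5

We need a linear estimate. Fix a level and write $V=V_j$. Let $t_0<\dots<t_k$ be its landings, up to and including the first one after $T$.

**Lemma 12.** *Prescribing $y_t$ at these landings, and $g_t$ at all other times in $[0,t_k)$, determines a unique solution of (1) on $[0,t_k]$, which is linear in the data. Suppose $|y_{t_i}|\le\delta V(t_i)$ for all $i$, and the prescribed forces in each flight have total magnitude at most $\delta$. Then $|g_{t_i}|\lesssim\delta$ for $i<k$, and $|y_t|\lesssim\delta V(t)$ for all $t\le t_k$. In case 2 the constants are absolute.*

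**Proof.** By (3), $y_{t_0}$ determines $x_0$, and then each $y_{t_{i+1}}$ determines $g_{t_i}$. Let $G=\max_{i<k}|g_{t_i}|$.

On the first flight, (2) and (3) show that $y_s$ and $z_s$ both equal $x_0+O(\delta t_0)$. Since $V\asymp t_0$ there, both are $O(\delta t_0)$.

On a later flight $[t,t']$, rewrite (3) as

$$Y_s=Y_t+(\tau_s-\tau_t)z_{t+1}-\tau_tg_t+O(\delta t^2V(t)),\qquad t<s\le t'.\tag{11}$$

Take $s=t'$, where $\tau_{t'}-\tau_t\asymp tV(t)$. This gives $|z_{t+1}|\lesssim t(\delta+G/V(t))$. By (2), the same bound holds for $z_{t'}$.

At a landing, $g_t=2(z_t-z_{t+1})/(t+2)$. Thus $G\lesssim\delta+o(G)$, and so $G\lesssim\delta$. Now (11) bounds the positions. ∎

**Proof of Lemma 5.** Let $\mathcal B$ be the box of arrays $(\sigma^j_t,y^j_t)$, for $j\le d$ and $0\le t\le T$, defined by

$$|y^j_t-\bar y^j_t|\le\tfrac{c_0}4V_j(t),\qquad |\sigma^j_t-\bar\sigma^j_t|\le\begin{cases}0.05&\text{at landings of level }j,\\T^{-2}&\text{otherwise.}\end{cases}$$

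Given such an array, compute $p^j_t$ as in (5). For each level, use Lemma 12 to solve (1) with the following data:

- position $F_j^{-1}(\sigma^j_t)-\mu y^{j+1}_t$ at landings $t\le T$;
- force $\sigma^j_t+p^j_t$ at the other times $t\le T$;
- the data of the skeleton after time $T$.

Define a new array as follows. Its positions are those of this solution. Its value of $\sigma^j_t$ is the solution's force minus $p^j_t$ at a landing, and $F_j(y^j_t+\mu y^{j+1}_t)$ otherwise. This map is continuous, and we check that it maps $\mathcal B$ into itself.

In case 2, Lemma 4(2), the identity $\mu A^3=b$, and $V_{j+1}=o(V_j)$ give

$$\mu|y^{j+1}_t|\lesssim b\,(V_j(t)+|\bar y^j_t|).\tag{12}$$

Also, $F_j^{-1}$ is bounded on $[-0.95,0.95]$, and each flight of level $j$ contains at most one landing of level $j-1$. So the difference between the solution and the skeleton satisfies the hypotheses of Lemma 12 with $\delta=O(b)$, with an absolute constant. In case 1 it satisfies them with $\delta=o(1)$. For small $b$ and large $T$, the new positions, and the new values of $\sigma$ at landings, therefore lie in the required ranges.

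At any other time, Lemma 4(1) and (12) give

$$|y^j_t+\mu y^{j+1}_t-\bar y^j_t|\le\tfrac12|\bar y^j_t|.\tag{13}$$

The new $\sigma^j_t$ is then within $Ce^{-cV_j(t)}\le T^{-2}$ of $\bar\sigma^j_t$.

Brouwer's theorem gives a fixed point, which by construction satisfies (1) and (5) up to time $T$. The stated bounds follow from the definition of $\mathcal B$ and from (13). ∎

### A.4 Proof of Lemma 6

Write $\Delta$ for the perturbed run minus the original run. Call a quantity *negligible* if it is smaller than every fixed power of $1/T$. Choose $r$ so that each $F_j'$ is bounded below within distance $2r$ of $F_j^{-1}([-0.95,0.95])$. By Lemma 5,

$$\Delta\sigma^j_t=h^j_t(\Delta y^j_t+\mu\Delta y^{j+1}_t),$$

where $h^j_t\asymp1$ at landings of level $j$, and $h^j_t\ge0$ is negligible otherwise. Hence

$$\Delta g^d_t=(h^d_t+b\mu h^{d-1}_t)\Delta y^d_t+bh^{d-1}_t\Delta y^{d-1}_t+\theta'.\tag{14}$$

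Here $\theta'=\theta$ if the forces are perturbed, and $\theta'=0$ otherwise. If $d=1$, everything involving level $d-1$ is omitted.

Let $s_0<s_1<\cdots$ be the landings of levels $d$ and $d-1$ in $[0,T]$, and put $V=T^{2^{-d}}$. By Lemma 4, we have $s_0=T_d$, $\ V\lesssim s_{i+1}-s_i\lesssim s_0$, and $s_{i+1}<2s_i$. Define

$$M_i=|\Delta y^d_{s_i}|,\qquad D_t=\max_{s\le t}|\Delta y^d_s|.$$

We prove by induction on $i$ that

$$D_{s_i}\lesssim M_i,\qquad|\Delta z^d_{s_i}|\lesssim s_iM_i/V,\qquad M_i\gtrsim VM_{i-1}\quad(i\ge1).\tag{15}$$

**Feedback from the slower levels.** Suppose (15) holds for all $s_i\le t$. The differences on levels $1,\dots,d-1$ start at zero and obey a linear recursion whose only input is $\mu h^{d-1}_s\Delta y^d_s$.

Over a stretch with no landing of these levels, the recursion amplifies by $O(T)$, since it is force-free motion up to negligible terms. A landing step amplifies by $O(1)$. Each flight of level $d-1$ contains at most one landing of each slower level. Therefore an input at time $s$ is amplified by at most $T^{C(k+1)}$ by time $t$, where $k$ is the number of landings of level $d-1$ in $[s,t)$.

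On the other hand, $V_d=o(V_{d-1})$, so the number of times $s_i$ in one flight of level $d-1$ tends to infinity. By (15), $|\Delta y^d|$ grows between consecutive landings of level $d-1$ by at least a factor $\Lambda$, with $1/\Lambda$ negligible.

Let $q$ be the last landing of level $d-1$ strictly before $t$. Inputs with $k=0$ are negligible multiples of $D_t$. Inputs with $k\ge1$ are $O(\Lambda^{1-k}|\Delta y^d_q|)$. Summing gives

$$|\Delta y^{d-1}_t|\le T^{C}|\Delta y^d_q|+(\text{negligible})\cdot D_t,$$

where the first term is absent if $q$ does not exist. This is always $O(T^CD_t)$. If $t$ is itself a landing of level $d-1$, then $|\Delta y_q^d|\le|\Delta y_t^d|/\Lambda$, so it is a negligible multiple of $|\Delta y^d_t|$. Thus (14) gives

$$|\Delta g^d_t-\theta'|\ \begin{cases}\asymp M_i&\text{if }t=s_i,\\ \le(\text{negligible})\cdot D_t&\text{otherwise.}\end{cases}\tag{16}$$

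**The base case.** Apply (2), (3) and (16) on $[0,s_0]$. If the initial point is perturbed, $\Delta y^d_s$ and $\Delta z^d_s$ both equal $(1+o(1))\theta$. If the forces are perturbed, $\Delta y^d_s=-\theta s(s+7)/8+o(|\theta|)$ and $\Delta z^d_s=O(|\theta|s_0^2)$. In both cases (15) holds for $i=0$, and moreover $M_0\ge|\theta|/2$ and $|\theta'|\lesssim M_0/s_0^2$.

**The inductive step.** Let $t=s_i<s\le s_{i+1}$. Divide (3) by $\tau_s$, and use (15) and (16):

$$\Delta y^d_s=-\frac{t+2}2\Big(1-\frac{\tau_{t-1}}{\tau_s}\Big)\Delta g^d_t+O\Big(M_i+\frac{s-t}VM_i\Big)+(\text{negligible})\cdot D_{s-1}.$$

The later forces $\theta'$ contribute $O((s-t)^2|\theta'|)=O(M_0)$, which is included in the second term. The first term has magnitude $\asymp(s-t)M_i$. Taking the maximum over $s$ absorbs the last term, and we obtain

$$D_{s_{i+1}}\asymp M_{i+1}\asymp(s_{i+1}-s_i)M_i\gtrsim VM_i.$$

By (2), $|\Delta z^d_{s_{i+1}}|\lesssim tM_i\lesssim s_{i+1}M_{i+1}/V$. The constants assumed in (15) enter only terms of lower order, so they do not accumulate. This completes the induction.

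By Lemma 4(1), at least $cT/V$ of the times $s_i$ lie in $[T/2,T]$. Hence $D_T\ge\frac12|\theta|(cV)^{cT/V}$, which is the claimed bound. ∎

## B Proofs for Section 4

A convex $1$-smooth function $h$ satisfies

$$h(x)\ge h(y)+\langle\nabla h(y),x-y\rangle+\tfrac12\|\nabla h(x)-\nabla h(y)\|^2$$

for all $x,y$ (Nesterov, 2004, Theorem 2.1.5). Consider a step of (1) with $g_t=\nabla h(y_t)$. Apply the inequality to the pairs $(x_t,y_t)$ and $(y_t,x_{t+1})$, add the results, and use $u_{t+1}=\gamma_tu_t-g_t$. For $E_t=h(x_t)+\frac12\|u_t\|^2$, this gives

$$2(E_t-E_{t+1})\ge\|\nabla h(x_{t+1})\|^2+\|\nabla h(x_t)-\nabla h(y_t)\|^2+(1-\gamma_t^2)\|u_t\|^2.\tag{17}$$

### B.1 Proof of Lemma 8

Let $\xi_t$ and $\zeta_t$ be the derivatives of $x_t$ and $u_t$ with respect to $x_0$, in a fixed unit direction. Put $H_t=\eta\nabla^2R_S(y_t)$, so that $0\preceq H_t\preceq I$. The pair $(\xi_t,\zeta_t)$ is updated by a step of NAG on the quadratic $\frac12\xi^\top H_t\xi$. By (17), this step does not increase $\xi^\top H_t\xi+\|\zeta\|^2$. Also,

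$$\|\xi_{t+1}\|^2\le(1+1/T)\|\xi_t\|^2+(1+T)\|\zeta_{t+1}\|^2.$$

So the step increases the form

$$Q_t(\xi,\zeta)=\xi^\top(H_t+T^{-2}I)\xi+\|\zeta\|^2$$

by a factor of at most $1+2/T$.

The function $\ell''$ is even, decreasing on $[0,\infty)$, and at most $e^{-|s|}$. It also satisfies $|(\log\ell'')'|\le1$, the property used by Bach (2010). Hence

$$\ell''(\langle a_i,y_{t+1}\rangle)\le\ell''(m_{i,t+1})\le e^{|m_{i,t+1}-m_{i,t}|}\big(\ell''(\langle a_i,y_t\rangle)+T^{-20}\big).$$

As quadratic forms, therefore,

$$Q_{t+1}\le(1+4T^{-18})\exp\Big(\sum_i|m_{i,t+1}-m_{i,t}|\Big)Q_t.$$

Multiplying these estimates and using $Q_0(\xi_0,0)\le2$ gives $T^{-2}\|\xi_t\|^2\le Ce^{N([0,T])}$. ∎

### B.2 Proof of Lemma 9

Put $\widehat E_t=E_t+\frac12\|\nabla h(x_t)\|^2$ and $q_t=\|\nabla h(x_t)\|^2+\|u_{t+1}-u_t\|^2$. The error in $g_t$ changes $\widehat E_{t+1}$ by $O(T^{-9})$. Since $u_{t+1}-u_t=-(1-\gamma_t)u_t-g_t$ and $(1-\gamma_t)^2\le1-\gamma_t^2$, inequality (17) gives

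$$q_t\le C(\widehat E_t-\widehat E_{t+1})+O(T^{-9}),\qquad t\in W.\tag{18}$$

Let $B$ be a large absolute constant. Cut $W$ into consecutive *groups*, on each of which $\sum\omega_t\in[B\log T,B\log T+1]$, and one remainder with a smaller sum. It suffices to show that there are $O(\sqrt{|W|}\log T)$ groups.

**The velocity turns in each group.** Consider a group of $m$ steps. Let $D=\sum q_t$ over the group, and let $u^*$ be a velocity of largest norm $v$ in it.

Suppose all its velocities were within $v/2$ of $u^*$. Then $\langle x_t,u^*/v\rangle$ would increase by at least $v/2$ per step. A harmonic sum would give $\sum\omega_t=O(\log T)$, which is impossible for large $B$. So $v/2\le\sum\|u_{t+1}-u_t\|\le\sqrt{mD}$.

Some time in the group has $\omega_t\ge1/m$, and hence $1+\|x_t\|\le mv$. It follows that throughout the group,

$$\|u_t\|\le2\sqrt{mD},\qquad1+\|x_t\|\le2mv\le4\sqrt{m^3D}.\tag{19}$$

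In particular $D\gtrsim T^{-3}$. The hypotheses also give $D\lesssim T^3$.

**Counting the groups.** Put two groups in the same class if their values of $m$ lie in the same dyadic interval, and so do their values of $D$. Consider a class with $k\ge3$ groups.

Choose a time $s$ in its first group with $\|\nabla h(x_s)\|^2\lesssim D/m$, and any time $s'$ in its last group. Convexity and (19) give

$$\widehat E_s-\widehat E_{s'}\le\|\nabla h(x_s)\|\,\|x_s-x_{s'}\|+\tfrac12\|u_s\|^2+\tfrac12\|\nabla h(x_s)\|^2\lesssim mD.$$

Summing (18) over $[s,s')$ yields $(k-2)D\lesssim mD+T^{-8}$, and so $k\lesssim m$. The groups are disjoint, so also $k\lesssim|W|/m$. Both bounds hold trivially when $k\le2$.

The sum of $\min\{m,|W|/m\}$ over dyadic $m$ is $O(\sqrt{|W|})$, and $D$ ranges over $O(\log T)$ dyadic intervals. There are therefore $O(\sqrt{|W|}\log T)$ groups. ∎
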